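\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{propos}[thm]{Proposition}
\newtheorem{defini}[thm]{Definition}
\newtheorem{rema}{Remark}[section]
\numberwithin{equation}{section}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\e{{\mathrm e}}
\def\eps{\varepsilon}
\def\supp{\operatorname{supp}}
\def\Cpq{{\cal C}({\bf p},{\bf q})}
\def\Opq{{\cal O}({\bf p},{\bf q})}
\def\QED{\hfill$\square$\vskip 3mm}

\title{Nearly Minimal Joint Entropy and the Distance to Order-Preserving Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A minimum-entropy coupling of two distributions on $n$ points is known to be {\it order-preserving}: it becomes upper triangular after its rows and columns are permuted. We prove a quantitative form of this theorem, uniform in $n$ and in the marginals. If the Shannon entropy of a coupling exceeds the minimum by a small amount $\Delta$, then the coupling lies within total variation distance $C\Delta(\log\frac1\Delta)^{\alpha}$ of an order-preserving coupling with the same marginals. Here $C$ is an absolute constant and $\alpha=2.478\ldots$ is the root larger than $2$ of $\zeta(\alpha-1)=2\zeta(\alpha)$. We also prove that no smaller exponent is possible.
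\end{abstract}

\begin{center}
\begin{minipage}{13cm}
{\bf Keywords and phrases}: Shannon entropy, Minimum-entropy coupling, Order-preserving coupling, Entropy excess, Stern--Brocot tree.

{\bf Mathematics Subject classification (2020)}: 94A17, 60E15, 90C26
\end{minipage}
\end{center}

\section{Introduction and statement of the results}

Since Boltzmann, entropy has been read as the amount of disorder in a system, and Shannon \cite{S} made it the basic quantity of information theory. For a random vector $(X,Y)$ in $\{1,\ldots,n\}^2$ with joint distribution $P=(P_{i,j})_{n\times n}$, the {\it joint entropy} is
\begin{equation}
H(X,Y)=H(P):=-\sum_{i,j}P_{i,j}\log P_{i,j},
\end{equation}
where logarithms are natural. Let ${\cal P}_n$ be the set of distributions on $\{1,\ldots,n\}$. For ${\bf p},{\bf q}\in{\cal P}_n$, let $\Cpq$ be the set of their {\it couplings}, that is, of nonnegative matrices with row sums $\bf p$ and column sums $\bf q$. The {\it minimum-entropy coupling problem} asks for
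\begin{equation}\label{mec}
\hat P\in\Cpq:\quad H(\hat P)=\min_{P\in\Cpq}H(P).
\end{equation}
Its solutions are also the couplings of largest mutual information.

One line of work concerns the value of the minimum. Computing it is NP-hard \cite{KSS}. Cicalese, Gargano and Vaccaro \cite{CGV} approximated it within one bit, and Compton et al.\ \cite{CKQGK} within about $0.53$ bits. Approximation schemes were later found by Compton \cite{C} and Wang \cite{W}.

A second line of work concerns the shape of the minimizers. To describe it, we regard the support $\supp P$ as the edge set of a bipartite graph whose vertices are the rows and the columns.

\begin{defini}\label{d1}
A coupling $Q\in\Cpq$ is called order-preserving if there are permutations $\sigma,\pi$ of $\{1,\ldots,n\}$ such that $\sigma(i)\le\pi(j)$ whenever $Q_{i,j}>0$. The set of these couplings is denoted by $\Opq$. We call $Q$ a forest coupling if $\supp Q$ contains no cycle.
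\end{defini}

Ma, Wang, Wu and Cai \cite[Theorem 1.4]{MWWC} proved that every solution of (\ref{mec}) is order-preserving. More is known. The forest couplings are the extreme points of $\Cpq$ (see \cite{KW}), so by strict concavity every solution is a forest coupling. Compton et al.\ \cite[Lemma 5.3]{CKQGK} showed that a heaviest edge of this forest ends in a leaf. In \cite{MWWC2}, the authors of \cite{MWWC} described the couplings that their local moves cannot improve, found Fibonacci-type growth of the entries along certain paths, and treated strictly Schur-concave costs and several marginals.

These structure theorems assume exact optimality, either global or local. If entropy measures disorder, then a coupling of {\it nearly} minimal entropy ought to be {\it nearly} ordered, at a rate which does not depend on the size of the system. Our purpose is to prove this and to find the rate. For $P\in\Cpq$ define the {\it entropy excess}
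\begin{equation}
\Delta(P):=H(P)-\min_{P'\in\Cpq}H(P').
\end{equation}
Write $\|P-Q\|=\sum|P_{i,j}-Q_{i,j}|$ and $D(Q\|P)=\sum Q_{i,j}\log(Q_{i,j}/P_{i,j})$. A candidate for a nearby order-preserving coupling is given by the linearization step of Frank and Wolfe \cite{FW}.

\begin{propos}\label{p1}
For every $P\in\Cpq$ there is a forest coupling $Q\in\Cpq$ with $\supp Q\subset\supp P$ and
\begin{equation}\label{kl}
D(Q\|P)\le H(P)-H(Q)\le\Delta(P).
\end{equation}
Every forest coupling is order-preserving.
\end{propos}

{\it Proof.} The couplings supported in $\supp P$ form a face of $\Cpq$. On this face the function $Q\mapsto H(Q)+D(Q\|P)=-\sum Q_{i,j}\log P_{i,j}$ is linear, and its value at $P$ is $H(P)$. An extreme point at which it is minimal satisfies (\ref{kl}).

A forest on $n+n$ vertices has fewer than $2n$ edges, so some column has at most one positive entry. Put this column first, and put first the row of that entry (any row if there is none). Now apply induction to the remaining matrix of order $n-1$.\QED

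Let $\zeta$ be the Riemann zeta function and $\varphi$ Euler's function. Recall that $\sum_{s\ge1}\varphi(s)s^{-a}=\zeta(a-1)/\zeta(a)$ for $a>2$. Let $\alpha$ be the unique number larger than $2$ such that
\begin{equation}\label{alpha}
\sum_{s\ge2}\frac{\varphi(s)}{s^{\alpha}}=1,\quad\text{that is,}\quad \zeta(\alpha-1)=2\zeta(\alpha).
\end{equation}
Numerically $\alpha=2.478\ldots$; the proofs use only $2.45<\alpha<2.5$. Our main result is the following.

\begin{thm}\label{t}
There is an absolute constant $C$ with the following property. Let $n\ge2$, ${\bf p},{\bf q}\in{\cal P}_n$, $P\in\Cpq$ and $\Delta=\Delta(P)$. Then there is a forest coupling $Q\in\Opq$ with $\supp Q\subset\supp P$ and $H(Q)\le H(P)$ such that
\begin{equation}\label{main}
\|P-Q\|\le C\,\Delta\,\big(\log(2+1/\Delta)\big)^{\alpha},
\end{equation}
where the right-hand side is $0$ if $\Delta=0$. Moreover, if $\sigma,\pi$ are permutations for $Q$ as in Definition~\ref{d1} and $(X,Y)$ has distribution $P$, then
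\begin{equation}\label{main2}
\P\big(\sigma(X)\le\pi(Y)\big)\ge \e^{-\Delta}.
\end{equation}
\end{thm}

For $\Delta=0$ we get $P=Q$, which is the theorem of \cite{MWWC}. The second result shows that the rate in (\ref{main}) is the true one.

\begin{thm}\label{tt}
There are absolute constants $c,t_0>0$ such that the following hold for every $t\in(0,t_0)$.
\begin{enumerate}
\item[(i)] For some $n$ and ${\bf p},{\bf q}\in{\cal P}_n$ there is $P\in\Cpq$ with $\Delta(P)\le t$ such that every $Q\in\Opq$ with $\supp Q\subset\supp P$ satisfies
$$\|P-Q\|\ge c\,t\,(\log(1/t))^{\alpha}.$$
\item[(ii)] For some $n$ and ${\bf p},{\bf q}\in{\cal P}_n$ there is $P\in\Cpq$ with $\Delta(P)\le t$ such that every $Q\in\Opq$ satisfies
$$\|P-Q\|\ge c\,t\,\frac{(\log(1/t))^{\alpha}}{(\log\log(1/t))^{\alpha+1}}.$$
\end{enumerate}
\end{thm}

\begin{corol}
Let $\omega(t)$ be the supremum of $\min_{Q\in\Opq}\|P-Q\|$ over all $n$, all ${\bf p},{\bf q}\in{\cal P}_n$ and all $P\in\Cpq$ with $\Delta(P)\le t$. Then
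$$\omega(t)=t\,(\log(1/t))^{\alpha+o(1)}\quad\text{as }t\to0.$$
\end{corol}

\begin{rema}
Proposition~\ref{p1} and Pinsker's inequality give only $\|P-Q\|\le\sqrt{2\Delta}$. We prove (\ref{main}) for the same $Q$, which is found by solving one linear transportation problem. Inequality (\ref{main2}) is the easy part of Theorem~\ref{t}. The matrix with rows $(\frac12-\delta,\frac12-\delta)$ and $(\delta,\delta)$ has $\Delta=O(\delta)$, so the mass below the diagonal can be of order $\Delta$ for every choice of $\sigma,\pi$.
\end{rema}

\begin{rema}
By Theorem~\ref{tt}(i), the bound (\ref{main}) is optimal up to the constant $C$ when $Q$ must be supported in $\supp P$. Without this requirement the exponent $\alpha$ is still optimal, but a factor $(\log\log(1/t))^{\alpha+1}$ separates our two bounds on $\omega(t)$. The constant $C$ given by the proof is very large, and we have not tried to reduce it.
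\end{rema}

The exponent has the following origin. The difference $Q-P$ is a sum of cycles, so we must bound the length of a cycle in a nearly optimal coupling. Measure the weights of edges in units of the mass sent around the cycle. It turns out that between two edges of weights $\e^a$ and $\e^{a'}$, heavier edges come in nearly equal pairs, of weight at least about $\e^{a+a'}$. Inserting such a pair replaces $(a,a')$ by
$$(a,a+a'),\qquad(a+a',a+a'),\qquad(a+a',a').$$
The first and third pairs generate the Stern--Brocot tree \cite[Section 4.5]{GKP}, and the second starts a rescaled copy of the whole structure. This leads to (\ref{alpha}). Section 2 proves the local constraints, Section 3 proves Theorem~\ref{t}, and Section 4 proves Theorem~\ref{tt}.

\section{Local optimization lemmas}

Put $u(x)=x\log x$ and $\psi(x)=u(x)-x+1\ge0$. Taylor's formula gives
\begin{equation}\label{psi}
\psi(1+y)=y^2\int_0^1\frac{1-v}{1+vy}\,dv\ge(2\log2-1)y^2\ge\frac{y^2}3,\qquad|y|\le1.
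\end{equation}
For a nonnegative matrix $A$ let $H(A)=-\sum u(A_{i,j})$. Let $H_*(A)$ be the minimum of $H$ over nonnegative matrices with the row and column sums of $A$, and let $\Delta(A)=H(A)-H_*(A)$. Then $\Delta(\tau A)=\tau\Delta(A)$ for $\tau>0$. If numbers $x_f$ are attached to edges, we write $x(S)=\sum_{f\in S}x_f$.

The first lemma restates \cite[Lemma 2.2]{MWWC}.

\begin{lemma}\label{l1}
Suppose $\Delta(A)=0$. If $a$ is an entry of $A$, $b$ is another positive entry in its row and $c$ is another positive entry in its column, then $a<\max(b,c)$.
\end{lemma}

{\it Proof.} Otherwise, by symmetry, assume $a\ge b\ge c$. Let $d$ be the fourth entry of the $2\times2$ submatrix, and replace $a,b,c,d$ by $a+c,\,b-c,\,0,\,d+c$. The marginals are kept. Since $u(a+c)+u(b-c)>u(a)+u(b)$ and $u(d+c)\ge u(d)+u(c)$, the entropy decreases, a contradiction.\QED

We need a version of this move along paths of any length. Let $T$ be a forest of cells with positive weights $x_f$. A {\it slide} of the edge $e$ is given by a path $e,f_1,\ldots,f_{2k}$ in $T$ with $k\ge1$; we say that it {\it crosses} $f_1,\ldots,f_{2k}$. Let $v_0,\ldots,v_{2k+1}$ be the vertices of the path. The slide moves the whole mass $x_e$ from the cell $v_0v_1$ to the cell $v_0v_{2k+1}$, adds $x_e$ to $f_1,f_3,\ldots$, and subtracts $x_e$ from $f_2,f_4,\ldots$. All row and column sums are kept.

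A {\it family} of slides consists of a nonempty set $S\subset T$ and one slide for each $e\in S$. Let $\xi_f$ be the total change that the family makes on a crossed edge $f$. The family is {\it admissible} if no edge of $S$ is crossed and $x_f+\xi_f\ge0$ for every crossed $f$.

For the rest of this section fix $P\in\Cpq$, and write $\Delta=\Delta(P)$, $E=\supp P$, $w_f=P_f$ and $\eps=10^{-3}$. In the spirit of Ekeland's variational principle \cite{Ek}, we put a price $z_e$ on sliding $e$ and make profitable moves until none is left.

\begin{lemma}\label{l2}
Let $T_0\subset E$ be a forest and let $0<z_f\le w_f$ for $f\in T_0$. There are a subforest $T\subset T_0$ and weights $x_f$, $f\in T$, such that
\begin{equation}\label{clean}
z(T_0\setminus T)\le C_0\Delta,\qquad|\log(x_f/w_f)|\le\eps\quad(f\in T),
\end{equation}
with $C_0$ absolute, and such that the following holds. Put
$$\eta_f=z_f/x_f,\qquad g_f=\tfrac12(\log x_f+\log w_f),$$
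and let $\lambda_e=g_{f_1}-g_{f_2}+\cdots-g_{f_{2k}}$ be the slope of the slide $e,f_1,\ldots,f_{2k}$. Then every admissible family in $(T,x)$ satisfies $\sum_{e\in S}x_e\lambda_e<\sum_{e\in S}x_e\eta_e$. More precisely, for every crossed edge $f$ with $|\xi_f|\le x_f$,
\begin{equation}\label{star}
\sum_{e\in S}x_e\lambda_e+\frac{\xi_f^2}{6x_f}<\sum_{e\in S}x_e\eta_e.
\end{equation}
\end{lemma}

{\it Proof.} Regard each $f\in E$ as an atom of mass $x_f$ lying in some cell. At the start $x=w$, every atom lies in its own cell, and $T=T_0$. Put
$$R=\sum_{f\in E}w_f\psi(x_f/w_f),\qquad J=\sum_{f\in E}(x_f-w_f)\log w_f+\frac R2.$$
As long as some admissible family in $(T,x)$ increases $J$ by at least $z(S)$, perform it. Then delete from $T$ the edges of $S$ and all edges with $x_f/w_f\notin[\e^{-\eps},\e^{\eps}]$. Deleted atoms are never changed again. The process stops, since $T$ shrinks at each step.

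Adding up the atoms in each cell gives a coupling in $\Cpq$ with entropy at most $-\sum_E u(x_f)$. Since $x(E)=w(E)$, it follows that
$$J+\frac R2=\sum_{f\in E}\big(u(x_f)-u(w_f)\big)\le\Delta.$$
The total price of the edges that were slid is at most $J$. So it is at most $\Delta$, and also $J\ge0$ and $R\le2\Delta$. Every other deleted edge $f$ contributes at least $z_f\min\{\psi(\e^{\eps}),\psi(\e^{-\eps})\}$ to $R$. This proves (\ref{clean}).

In the final state, an admissible family would change $J$ by
$$\sum_f\xi_fg_f+\frac12\sum_fx_f\psi(1+\xi_f/x_f),$$
with sums over the crossed edges, and this is less than $z(S)$. The first sum equals $\sum_S x_e\lambda_e$. Now use $\psi\ge0$ and (\ref{psi}).\QED

From now on $T,x,\eta,g$ are as in Lemma~\ref{l2}, and we assume that
\begin{equation}\label{small}
\eta_f\le\eps\quad\text{for all }f\in T.
\end{equation}
Note that $|g_f-\log x_f|\le\eps/2$. Order the edges of $T$ by their weights $x_f$, breaking ties in a fixed way. The words {\it lighter} and {\it heavier} refer to this strict order.

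A {\it gap} $(e,e')$ is a path $e,f_1,\ldots,f_k,e'$ in $T$, with $k\ge0$, whose interior edges $f_i$ are all heavier than both {\it ends} $e,e'$. It is {\it even} or {\it odd} according to the parity of $k$. The slope of an even gap, read from $e$ to $e'$, is $g_{f_1}-g_{f_2}+\cdots-g_{f_k}$. Reading the gap backwards changes the sign of the slope. The lightest interior edge of a gap cuts it into two gaps, as in a Cartesian tree \cite{V}.

\begin{lemma}\label{l3}
\begin{enumerate}
\item[(a)] The slope of an even gap $(e,e')$ lies in $[-\eta_{e'},\eta_e]$, and every interior edge $f$ satisfies $\max(x_e,x_{e'})\le12\eps x_f$.
\item[(b)] Let $h,f,h'$ lie on a path in this order, with $(h,f)$ and $(f,h')$ even gaps. Then the largest of $x_h,x_f,x_{h'}$ is more than $1.1$ times the smallest.
\item[(c)] The lightest interior edge $h$ of an odd gap $(e,e')$ cuts it into two even gaps, and $x_h\le1.01\max(x_e,x_{e'})$.
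\item[(d)] In an even gap with nonempty interior, the two lightest interior edges cut the gap into three even gaps, and their weights differ by a factor of at most $1.01$.
\end{enumerate}
\end{lemma}

We call the two edges in (d) the {\it central pair} of the gap.

{\it Proof.} (a) Assume that the interior is nonempty, and let $\lambda$ be the slope. Sliding $e$ across the interior is admissible, and so is sliding $e'$. By (\ref{star}),
$$\lambda+\frac{x_e}{6x_f}<\eta_e,\qquad-\lambda+\frac{x_{e'}}{6x_f}<\eta_{e'}.$$
This gives the first claim. Adding the two inequalities gives the second.

(b) Suppose not, and assume that $h$ is lighter than $h'$. Slide $h$ across the first interior, $f$, the second interior and $h'$. The edge $f$ gains mass, and every edge that loses mass is heavier than $h$, so the slide is admissible. By (a), its slope is at least $g_f-g_{h'}-2\eps\ge-\log1.1-3\eps$. Applying (\ref{star}) at $h'$ gives $-\log1.1-3\eps+1/6.6<\eps$, which is false.

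(c) Use induction on the length, and assume that $e$ is lighter than $e'$. The gaps $(e,h)$ and $(h,e')$ have the same parity. Suppose both are odd. By induction, their lightest interior edges have weights in $[x_h,1.01x_h]$ and are joined to $h$ by even gaps. This contradicts (b), so both are even. Sliding $e$ across the interior of $(e,e')$ and across $e'$ is admissible, and it gives $g_h-g_{e'}-2\eps<\eps$. Hence $x_h\le\e^{4\eps}x_{e'}\le1.01x_{e'}$.

(d) The lightest interior edge $f$ cuts the gap into an even gap and an odd gap, and $f$ is the heavier end of the odd one. Part (c) cuts the odd gap at an edge $f'$ with $x_f\le x_{f'}\le1.01x_f$. By (a), all other interior edges are heavier than $f'$.\QED

Many gaps may have the same edge in their central pairs. The next lemma controls all of them at once.

\begin{lemma}\label{l4}
Let $f\in T$ and $0<\theta\le\eps$. Let $S(f,\theta)$ be the set of edges $e$ for which there is an even gap $(e,e')$ with $f$ in its central pair and $\eta_e,\eta_{e'}\le\theta$. Then
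$$x(S(f,\theta))\le24\,\theta x_f.$$
\end{lemma}

{\it Proof.} For each $e\in S(f,\theta)$ choose one such gap, and consider the slide of $e$ across its interior. By Lemma~\ref{l3}(a), $\lambda_e\ge-\theta$ and $x_e\le12\eps x_f$. Divide the edges into two classes, according to whether the slide increases or decreases $x_f$.

If the lemma fails, one class has weight greater than $12\theta x_f$. Take an inclusion-minimal subset $S$ of this class with $x(S)>12\theta x_f$. Then $x(S)\le24\eps x_f$. Every crossed edge has weight at least $x_f/1.01$, so the slides of $S$ form an admissible family, and $|\xi_f|=x(S)$. By (\ref{star}),
$$-\theta x(S)+\frac{x(S)^2}{6x_f}<\theta x(S).$$
Thus $x(S)<12\theta x_f$, a contradiction.\QED

Root each component of $T$ at its lightest edge. An edge $e\ne f$ is {\it below} $f$ if $f$ belongs to the path that begins with the root and ends with $e$. A path is {\it vertical} if, read in one of its two directions, each edge is below the preceding one. Every path in $T$ splits into at most two vertical paths.

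If a path starts with the edge $f$, its {\it records} are those later edges which are lighter than all preceding edges, $f$ included.

\begin{lemma}\label{l5}
For each $f\in T$ and each integer $j\ge1$ there is a set $N_j(f)\subset T$ with $x(N_j(f))\le2\cdot1.05^{-j}x_f$ which meets every vertical path that starts with $f$ and has at least $2j$ records.
\end{lemma}

{\it Proof.} Fix one of the two directions, up or down. Let $N(f)$ be the set of edges $e$ that occur as the first edge of weight less than $x_f/1.05$ on a vertical path leaving $f$ in this direction. We claim that
\begin{equation}\label{N}
x(N(f))\le x_f/1.05.
\end{equation}
In the upward direction $N(f)$ has at most one element, so this is clear. In the downward direction it is enough, by Lemma~\ref{l4}, to show that $N(f)\subset S(f,\eps)$.

Let $e\in N(f)$. The edges strictly between $e$ and $f$ have weight at least $x_f/1.05$. By Lemma~\ref{l3}(a), none of them is an end of an even gap that has $f$ in its interior. Walk up from $e$ to the first edge $d$ lighter than $e$; it exists because the root is lighter than $e$. Then $(e,d)$ is a gap with $f$ in its interior. If this gap is odd, Lemma~\ref{l3}(c) cuts it into two even gaps at an edge of weight at most $1.01x_e<x_f$, and $f$ must be interior to the piece with end $e$. So in either case some even gap with end $e$ has $f$ in its interior. Take a shortest one, and cut it into three pieces by Lemma~\ref{l3}(d). By minimality, $f$ is not interior to the piece with end $e$. It is not interior to another piece either, since that piece would have an end strictly between $e$ and $f$. So $f$ is in the central pair, and (\ref{N}) follows.

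Next, let $r_1,r_2$ be the first two records of a path starting with $f$. Then $(f,r_1)$ and $(r_1,r_2)$ are gaps. By Lemma~\ref{l3}(c), on each side of $r_1$ there is an edge which is joined to $r_1$ by an even gap and has weight in $[x_{r_2},1.01x_f]$. Lemma~\ref{l3}(b) gives $1.01x_f>1.1x_{r_2}$, so $x_{r_2}<x_f/1.05$. Hence, on a vertical path in the chosen direction, $r_1$ or $r_2$ belongs to $N(f)$.

By repetition, such a path with $2j$ records contains edges $f_1\in N(f)$, $f_2\in N(f_1),\ldots,f_j\in N(f_{j-1})$. By (\ref{N}), all possible edges $f_j$ together have weight at most $1.05^{-j}x_f$. Take the union over the two directions.\QED

\section{Proof of Theorem~\ref{t}}

We first bound the length of the paths that satisfy two local conditions, and then show that $Q-P$ is essentially made of such paths. In the setting of Section 2, define the {\it level} of an edge $f\in T$ by
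$$a_f=\log(1/\eta_f)=\log(x_f/z_f).$$
Let $a_*$ be an absolute constant, large enough for the estimates below. A path in $T$ is called {\it regular} if all its levels are at least $a_*$ and each of its edges $f$ satisfies the following.
\begin{enumerate}
\item[(R1)] If $f$ is in the central pair of an even gap $(e,e')$ contained in the path, then $a_f+4\log a_f\ge a_e+a_{e'}$.
\item[(R2)] Starting from $f$, the path has fewer than $100a_f$ records in each direction.
\end{enumerate}

\begin{lemma}\label{l6}
Let $b\ge a_*$ and $L\ge1$. If an even gap lies in a regular path and both of its ends have level at least $b$, then it has at most $8(L/b)^\alpha$ interior edges of level at most $L$.
\end{lemma}

{\it Proof.} By (R1) and induction on the length, all interior levels are at least $b$. So we may assume $b\le L$.

Give both ends the {\it index} $1$. Whenever an even gap with end indices $i,j$ has a nonempty interior, give its central pair the index $i+j$, set the middle gap aside, and continue with the two outer gaps. Their end indices are $(i,i+j)$ and $(i+j,j)$. By Euclid's algorithm, the ordered pairs $(i,j)$ that arise are coprime, and each arises at most once. Hence at most $\varphi(s)$ central pairs have index $s$. The interior of the original gap is the union of these pairs and the interiors of their middle gaps.

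We claim that an edge $f$ of index $s$ satisfies
\begin{equation}\label{lev}
a_f\ge sb-4(s-1)\log(sb)\qquad\text{and}\qquad a_f\ge s^{0.9}.
\end{equation}
Both bounds hold for $s=1$. Let $f$ be in the central pair of a gap $(e,e')$ with end indices $i\le j$, where $s=i+j$. Either $a_f\ge sb$, or (R1) gives $a_f\ge a_e+a_{e'}-4\log(sb)$. So the first bound follows by induction.

For the second bound we may assume $s>a_*$. If $i\ge s^{0.05}$, then (R1), induction and the inequality $s^{0.9}-j^{0.9}\le0.9\,i^{0.9}$ give
$$a_f+4\log a_f\ge i^{0.9}+j^{0.9}\ge s^{0.9}+0.1s^{0.045}\ge s^{0.9}+4\log s,$$
and hence $a_f\ge s^{0.9}$. If $i<s^{0.05}$, walk from $f$ away from the end of index $i$. The present gap and those of its ancestors that share this end include gaps whose other ends have the indices $j,\,j-i,\,j-2i,\ldots$, as long as these are positive. Each of these other ends is a record. So there are at least $j/i\ge s^{0.95}/2$ records, and (R2) gives $a_f\ge s^{0.95}/200\ge s^{0.9}$. This proves (\ref{lev}).

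Thus an edge of index $s\ge2$ has level at least
$$\ell_s:=\begin{cases}s(b-84\log b),&s\le b^{20},\\ s^{0.9},&s>b^{20}.\end{cases}$$
We have $\ell_s\ge1.5b$. By (\ref{alpha}), $\varphi(s)\le s$ and $0.9\alpha>2.2$,
$$\sum_{s\ge2}\varphi(s)\ell_s^{-\alpha}\le(b-84\log b)^{-\alpha}+O(b^{-4})=b^{-\alpha}\Big(1+O\Big(\frac{\log b}b\Big)\Big).$$
Put $V(y)=y^{-\alpha}(1+y^{-1/2})$. Since $a_*$ is large, it follows that
\begin{equation}\label{V}
\sum_{s\ge2}\varphi(s)V(\ell_s)\le b^{-\alpha}\Big(1+O\Big(\frac{\log b}b\Big)\Big)\big(1+(1.5b)^{-1/2}\big)\le V(b).
\end{equation}

Let $m$ be the number of interior edges of level at most $L$. We prove, by induction on the length of the gap and for all $b\in[a_*,L]$ at once, that
\begin{equation}\label{m}
m\le4L^\alpha V(b)-4.
\end{equation}
The right-hand side is nonnegative. Let $I=\{s\ge2:\ell_s\le L\}$ and $r=\sum_{s\in I}\varphi(s)$. A pair of index $s\notin I$ and its middle gap contribute nothing to $m$. For $s\in I$ they contribute at most $4L^\alpha V(\ell_s)-2$, by induction. Hence
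$$m\le4L^\alpha\sum_{s\in I}\varphi(s)V(\ell_s)-2r.$$
If $r\ge2$, then (\ref{m}) follows from (\ref{V}). If $r=0$, then $m=0$. If $r=1$, then $I=\{2\}$ and $V(\ell_2)\le V(b)/2$, so $m\le2L^\alpha V(b)-2$, which again implies (\ref{m}). The lemma follows, since $V(b)\le2b^{-\alpha}$.\QED

\begin{lemma}\label{l7}
There is an absolute constant $C_1$ such that, for every $L\ge1$, a regular path has at most $C_1L^\alpha$ edges of level at most $L$.
\end{lemma}

{\it Proof.} Let $r_0$ be the lightest edge of the path, and consider one side of it. Let $r_k,\ldots,r_1,r_0$ be the outermost edge on this side followed by its records in the direction of $r_0$. Each $(r_{i+1},r_i)$ is a gap. If it is odd, cut it into two even gaps by Lemma~\ref{l3}(c).

The edges $r_i$, $r_{i+1}$ and the cutting edge each have at least $i$ records in the direction of $r_0$. By (R2), their levels are at least $b_i=\max(a_*,i/100)$. By Lemma~\ref{l6}, the part of the path from $r_{i+1}$ to $r_i$ therefore contains at most $19(L/b_i)^\alpha$ edges of level at most $L$. So we may take $C_1=40\sum_{i\ge0}b_i^{-\alpha}$.\QED

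Theorem~\ref{t} will follow from the next statement.

\begin{thm}\label{t3}
Let $P\in\Cpq$ and $\Delta=\Delta(P)$. Then (\ref{main}) holds, with an absolute constant $C$, for every forest coupling $Q\in\Cpq$ such that $D(Q\|P)\le\Delta$.
\end{thm}

{\it Proof.} If $\Delta=0$ then $Q=P$, so assume $\Delta>0$. Let $a_0\ge a_*$ be an integer. It will be chosen in Step 4 and will be an absolute constant.

{\it Step 1: the forest.} We have $\supp Q\subset E$. Put $z_f=|Q_f-P_f|$ and
$$T_0=\{f\in E:\ 0<z_f\le\e^{-a_0-1}w_f\}.$$
This set lies in $\supp Q$, so it is a forest. Note that $\sum_E w_f\psi(Q_f/w_f)=D(Q\|P)\le\Delta$. By convexity, $\psi(1+y)/|y|$ is bounded below by a positive constant for $|y|\ge\e^{-a_0-1}$. Hence $z(E\setminus T_0)$ is at most a constant times $\Delta$. Lemma~\ref{l2} now gives $T$ and $x$ with
\begin{equation}\label{out}
z(E\setminus T)\le C_2\Delta,
\end{equation}
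where $C_2$ depends only on $a_0$. All levels in $T$ are at least $a_0$. In particular (\ref{small}) holds.

{\it Step 2: the paths.} Orient the positive entries of $Q-P$ from row to column and the negative ones from column to row. Then $z$ is a circulation, so it is a sum of simple cycles with positive weights. Each cycle has an edge outside $T$. Delete the edges outside $T$ from every cycle, and split each remaining path into at most two vertical paths. We obtain a weighted collection $\Gamma$ of vertical paths, of total weight at most $2z(E\setminus T)$. The paths containing a given $f\in T$ have total weight $z_f$.

{\it Step 3: failures of regularity.} Fix $f\in T$. Suppose that (R1) fails at $f$ on a path of $\Gamma$, for a gap $(e,e')$ named so that $a_e\ge a_{e'}$. Put $k=\min(\lfloor a_{e'}\rfloor,\lceil a_f\rceil)$. Then $k\ge a_0$ and $e\in S(f,\e^{-k})$. Moreover,
$$a_e+k\ge a_f+4\log a_f-1.$$
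Indeed, for $k=\lfloor a_{e'}\rfloor$ this follows from the failure of (R1), and otherwise $a_e+k\ge2a_f$. Therefore
$$z_e=x_e\e^{-a_e}\le x_e\,\e^{k+1-a_f}a_f^{-4}.$$
For a fixed $k$, sum over the possible edges $e$. By Lemma~\ref{l4}, the corresponding paths have total weight at most $24\e\,z_fa_f^{-4}$. There are at most $a_f$ values of $k$. So the paths on which (R1) fails at $f$ have total weight at most $66z_fa_f^{-3}$.

If (R2) fails at $f$ on a path of $\Gamma$, then this path meets the set $N_j(f)$ of Lemma~\ref{l5} with $j=\lceil42a_f\rceil$. Since $z\le x$ on $T$ and $1.05^{42}>\e^2$, these paths have total weight at most
$$2\e^{-2a_f}x_f=2\e^{-a_f}z_f\le4z_fa_f^{-3}.$$

From each path of $\Gamma$ remove all edges at which (R1) or (R2) fails on that path. Both conditions pass to subpaths, so the remaining pieces are regular. Each removal creates at most one more piece. Hence the total weight of the pieces and the total weight of the removed occurrences of edges are each at most
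$$\Theta:=2z(E\setminus T)+70\sum_{f\in T}z_fa_f^{-3}.$$

{\it Step 4: absorbing the failures.} Let $W(L)=z(\{f\in T:a_f\le L\})$. By Lemma~\ref{l7},
\begin{equation}\label{W}
W(L)\le(C_1+1)L^\alpha\,\Theta,\qquad L\ge1.
\end{equation}
Since $\alpha<3$, this gives
$$\sum_{f\in T}z_fa_f^{-3}=3\int_{a_0}^\infty W(L)L^{-4}\,dL\le\frac{3(C_1+1)}{3-\alpha}\,a_0^{\alpha-3}\,\Theta.$$
The constant $C_1$ does not depend on $a_0$. We can therefore fix $a_0$ so large that the coefficient of $\Theta$ on the right is at most $1/140$. Then $\Theta\le4z(E\setminus T)\le4C_2\Delta$.

Finally take $L=1+\log(2+1/\Delta)$. The edges of $T$ with level above $L$ contribute at most $\e^{-L}x(T)\le\Delta$ to $z(E)$. By (\ref{out}) and (\ref{W}),
$$\|P-Q\|=z(E)\le C_2\Delta+4C_2(C_1+1)L^\alpha\Delta+\Delta,$$
which proves (\ref{main}).\QED

{\it Proof of Theorem~\ref{t}.} Take $Q$ from Proposition~\ref{p1}. It is order-preserving, $H(Q)\le H(P)$ by (\ref{kl}), and Theorem~\ref{t3} gives (\ref{main}). By Jensen's inequality, $\Delta\ge D(Q\|P)\ge-\log P(\supp Q)$. Since $\sigma(i)\le\pi(j)$ on $\supp Q$, this gives (\ref{main2}).\QED

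\section{Proof of Theorem~\ref{tt}}

We build a long cycle by inserting pairs of heavy edges repeatedly. The following lemma controls the global minimum of the entropy during the construction.

\begin{lemma}\label{l8}
Let $A$ be a nonnegative $n\times n$ matrix of total mass $m$, and let $M\ge5nm$. Choose $r$ columns, with sums $d_1,\ldots,d_r>0$. Let $A'$ be a nonnegative matrix of order $n+r$ whose marginals arise from those of $A$ as follows: for each $i$, the $i$-th chosen column is replaced by two new columns of sum $M$, and a new row of sum $2M-d_i$ is added. Then
$$H_*(A')\ge H_*(A)-\sum_{i=1}^r\big(u(M)+u(M-d_i)\big).$$
The same holds with rows and columns exchanged.
\end{lemma}

{\it Proof.} Let $B$ have the marginals of $A'$ and entropy $H_*(A')$. Its support is a forest. Deleting an edge splits its component into two trees, and the weight of the edge is the absolute difference between the total of the row sums and the total of the column sums of $B$ in either tree. So every entry of $B$ is within $m$ of a multiple of $M$. No entry exceeds $M$. Hence each entry is either {\it small}, meaning at most $m$, or {\it large}, meaning at least $M-m$.

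A large entry lies in a new row and a new column. The small entries of any row or column add up to at most $2nm\le2M/5$. Therefore each new column has exactly one large entry, and each new row has exactly two.

In the $i$-th new row at least one large entry is less than $M$. Any such entry has a small positive entry in its column. By Lemma~\ref{l1}, it is strictly smaller than every other positive entry of its row. So the other large entry equals $M$, and the row has no small positive entries. The positive entries of this row are thus $M$ and $M-d_i$.

Remove the new rows, and then the $r$ new columns that have become zero. What remains has the marginals of $A$ up to a permutation, so its entropy is at least $H_*(A)$.\QED

Put $\beta(s)=s-\sqrt s$.

\begin{lemma}\label{l9}
There are absolute constants $b_0\in\mathbb N$ and $c_1>0$ with the following property. Let $b\ge b_0$ and $k\ge2b$ be integers, and let $1\le w\le\e^{\beta(b)}$. Then there is a nonnegative matrix $A$ of order $n\ge2$ such that
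\begin{enumerate}
\item[(a)] $\supp A$ is a cycle through all rows and columns, one of its entries is $1$, and all its other entries are at least $w$;
\item[(b)] $c_1(k/b)^\alpha\le n\le2(k/b)^\alpha$;
\item[(c)] the total mass of $A$ is at most $\e^{2k}/4$, and $\Delta(A)\le2+\log(1+w)$.
\end{enumerate}
\end{lemma}

{\it Proof.} Throughout the proof $b_0$ is taken sufficiently large.

{\it Step 1: the construction.} Every edge will have a weight and an integer {\it value}. Start with one row $v_0$ and one column, joined by two parallel edges of weights $1$ and $w$, both of value $b$.

Let $v\ne v_0$ be a vertex whose two edges have weights $x,y$ and values $a,a'$, and put $s=a+a'$. Call $v$ {\it expandable} if $s\le k$ and $\min(a,a')\ge\sqrt s$. Let $M_j=(j!)^{13}$. The {\it stage} of $v$ is the least $j$ with $M_j\ge\e^{\beta(s)}$, where $j$ must be even if $v$ is a column and odd if $v$ is a row. To expand $v$, replace it by a path with three vertices, so that the weights along the cycle read
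$$x,\quad M_j-x,\quad M_j-y,\quad y.$$
The two new edges get the value $s$. The two outer vertices have the same type (row or column) as $v$ and have sum $M_j$. The middle vertex has the other type and has sum $2M_j-x-y$. Continue until no vertex is expandable. Each expansion adds one row and one column, and the initial column is expandable.

From $M_{j-2}<\e^{\beta(s)}\le M_j$ we get $j\le s\le j^2$ and $M_j\le s^{26}\e^{\beta(s)}$. So an edge of value $a$ has weight at most $a^{26}\e^{\beta(a)}$. Since $\sqrt a+\sqrt{a'}-\sqrt s\ge\frac12\sqrt{\min(a,a')}$, every expansion satisfies
\begin{equation}\label{xy}
\frac{xy}{M_j}\le s^{52}\exp(-s^{1/4}/2)\le s^{-14}.
\end{equation}
Inductively all weights are at least $1$. Hence $x,y\le s^{-14}M_j\le M_{j-1}$, and the new weights lie in $[M_j/2,M_j]$. In particular they exceed $x$ and $y$, which gives (a). It also follows that a vertex created at stage $j$ can only be expanded at a later stage. So we may perform the expansions stage by stage, and before a stage $j$ at which some vertex is expanded, all weights are at most $M_{j-1}$.

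{\it Step 2: the number of expansions.} For $y\ge b$ let $\nu(y)$ be one plus the number of expansions of value at most $y$, so that $n=\nu(k)$. Start from a vertex with values $(g,g)$ and pass repeatedly to outer vertices. The values met are $(ig,i'g)$ with $i,i'$ coprime, and each pair occurs at most once. Expanding such a vertex produces a middle vertex with values $(sg,sg)$, where now $s=i+i'$. So there are at most $\varphi(s)$ of these middle vertices. There are exactly $\varphi(s)$ if $s\le g$ and $sg\le k$, because then all the vertices involved are expandable.

By (\ref{alpha}) we may take independent random variables $S_1,S_2,\ldots$ with $\P(S_l=s)=\varphi(s)s^{-\alpha}$ for $s\ge2$. Put $\Pi_0=1$ and $\Pi_l=S_1\cdots S_l$, and let $G$ be the event that $S_{l+1}\le b\Pi_l$ for all $l\ge0$. Counting the initial column and the middle vertices, generation by generation, gives
$$\nu(y)\le\sum_{l\ge0}\E\big[\Pi_l^\alpha;\ \Pi_l\le y/b\big],\qquad n\ge\sum_{l\ge0}\E\big[\Pi_l^\alpha;\ \Pi_l\le k/b,\ G\big].$$
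Since $\Pi_{l+1}\ge2\Pi_l$, the first inequality yields
\begin{equation}\label{nu}
\nu(y)\le2(y/b)^\alpha.
\end{equation}

As $\P(S_1>y)=O(y^{2-\alpha})$, we can fix $K\ge2$ with $\sum_{i\ge0}\P(S_1>2^iK)\le1/4$. Take $b_0\ge K$. Then $\P(G)\ge3/4$. Put $y=k/b$. If no $\Pi_l$ lies in $(y/K,y]$, then $\Pi_l\le y/K$ and $S_{l+1}>y/\Pi_l$ for some $l$. Each interval $(2^{-i-1}y/K,\,2^{-i}y/K]$ contains at most one $\Pi_l$, so this event has probability at most $\sum_{i\ge0}\P(S_1>2^iK)\le1/4$. Hence $n\ge\frac12(k/(Kb))^\alpha$, and (b) is proved. The total mass is at most $2nk^{26}\e^k\le\e^{2k}/4$.

{\it Step 3: the excess.} At any moment let $\delta=H_*(A)$ for the current matrix $A$, and consider the quantity
$$U=-\sum_{\text{edges}}u(\text{weight})-\delta.$$
At the start $A$ is the $1\times1$ matrix $(1+w)$, so $U=u(1+w)-u(w)\le1+\log(1+w)$. At the end there are no parallel edges, so $U=\Delta(A)$.

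All expansions made before stage $j$ have value at most $j^2$. By (\ref{nu}), the order of the matrix is then at most $j^6$, and so its mass is at most $2j^6M_{j-1}$. Since $M_j=j^{13}M_{j-1}\ge10j^{12}M_{j-1}$, Lemma~\ref{l8} applies to all expansions of stage $j$ together. It shows that $U$ increases by at most the sum, over these expansions, of
$$u(M_j)+u(M_j-x-y)-u(M_j-x)-u(M_j-y)\le\frac{xy}{M_j-x-y}\le2s^{-14}.$$
Here $s$ is the value of the expansion, and we used $u''(x)=1/x$ and (\ref{xy}). By (\ref{nu}), the total increase over all stages is at most $\sum_{s\ge b_0}4s^{\alpha-14}\le1$. This proves (c).\QED

{\it Proof of Theorem~\ref{tt}.} Let $t$ be small and put $k=\lfloor\frac12\log(1/t)\rfloor$. Take $A$ from Lemma~\ref{l9} with
$$b=b_0,\ w=1\ \text{ in case (i)},\qquad b=\lceil4\log k\rceil,\ w=k^3\ \text{ in case (ii)}.$$
In case (ii) we have $w\ge n$. Put $\tau=t/(2+\log(1+w))$. The matrix $\tau A$ has mass at most $1/4$. Let $P$ be the probability matrix of order $n+1$ formed by the block $\tau A$ and one further positive entry $P_{n+1,n+1}\ge3/4$. Let ${\bf p},{\bf q}$ be its marginals.

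In every coupling of $\bf p$ and $\bf q$ the corner entry is at least $1/2$. By Lemma~\ref{l1}, in a minimum-entropy coupling it fills its row or its column, and hence both. Therefore $\Delta(P)=\tau\Delta(A)\le t$.

Let $Q\in\Opq$, with $\supp Q\subset\supp P$ in case (i). We claim that
\begin{equation}\label{far}
\|P-Q\|\ge(n-1)\tau.
\end{equation}
By Lemma~\ref{l9}(b), this implies both parts of the theorem.

Number the rows and columns so that $P_{n,1}=\tau$ and the rest of $\supp P$ is
$$F=\{(i,i):1\le i\le n+1\}\cup\{(i,i+1):1\le i<n\}.$$
Suppose first that $Q$ vanishes at a cell of $F$. In case (i), $Q-P$ is supported on the cycle, along which it alternates in sign and has constant absolute value. This value is at least $\tau$, so $\|P-Q\|\ge2n\tau$. In case (ii), every cell of $F$ has $P$-mass at least $n\tau$. So (\ref{far}) holds in both cases.

Now suppose that $Q$ is positive on $F$, and let $\sigma,\pi$ be as in Definition~\ref{d1}. Since $\sigma(i)\le\pi(i)$ for all $i$, we have $\sigma=\pi$. The cells $(i,i+1)$ then give $\sigma(1)<\cdots<\sigma(n)$. For $1\le i<n$ put $I=\{l:\sigma(l)\le\sigma(i)\}$. This set is $\{1,\ldots,i\}$, possibly together with $n+1$, and $Q(I^c\times I)=0$. As $P$ and $Q$ have the same marginals,
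$$Q_{i,i+1}\le Q(I\times I^c)-Q(I^c\times I)=P(I\times I^c)-P(I^c\times I)=P_{i,i+1}-\tau.$$
Summing over $i$ proves (\ref{far}).\QED

\end{document}
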